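# The Consensus Constraints Are Exact for Nonnegative Averaging Matrices if and only if $\lambda^+\ge(\lambda^-)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colla and Hendrickx gave semidefinite constraints that hold for all consensus steps whose averaging matrix has its non-principal eigenvalues in $[\lambda^-,\lambda^+]$. Their constraints ignore the nonnegativity of the weights. We determine when nothing is lost by this. If $\lambda^+\ge(\lambda^-)^2$, then in every performance estimation problem with equivalent agents, the semidefinite bound equals the true worst case over nonnegative doubly stochastic matrices, for every sufficiently large number of agents. The matrices may be fixed, time-varying, or reused in any pattern. If $\lambda^+<(\lambda^-)^2$, there is a problem in which a gap persists for all numbers of agents. For directed networks with a singular value bound, the analogous constraints are always exact. We also show that $e^{\Theta(r^2)}$ agents are necessary and sufficient to realize all feasible data of rank $r$, and that $O(r^2)$ agents suffice for one matrix with a symmetric spectral range.

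## I. Introduction

The aim of this paper is to decide when the worst case of a decentralized method over doubly stochastic matrices is computed exactly by a semidefinite program (SDP). We consider $N$ agents that cooperate to solve
$$\min_{x\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(x),$$
where only agent $i$ knows $f_i$. A typical method alternates local computations with consensus steps $y_i=\sum_j w_{ij}x_j$. The matrix $W$ is usually *doubly stochastic*: its entries are nonnegative and its rows and columns sum to one.

A performance estimation problem (PEP) expresses the worst case of a method as an optimization problem over Gram matrices [2], [3]. Colla and Hendrickx [1] brought consensus steps into this framework. Their main result [1, Theorem 1] gives necessary linear matrix inequalities for steps that use a symmetric matrix with non-principal eigenvalues in $[\lambda^-,\lambda^+]$. The resulting *spectral formulation* is an upper bound on the worst case.

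That formulation forgets that the same $N\times N$ matrix acts on every coordinate, and it forgets the signs of the weights. The authors of [1] report that they could not represent nonnegativity. The worst matrix in their experiments has negative entries once $N$ is large. For three agents, their search over nonnegative matrices falls up to 20% short of the spectral bound.

### A. Contributions

We work with problems in which all agents are equivalent, as in every example of [1].

1. If $\lambda^+\ge(\lambda^-)^2$, the constraints of [1] are *sufficient* for nonnegative matrices (Theorem 1(i)). Any feasible average Gram matrix is the local Gram matrix of every agent in an actual run, for each large finite $N$. This holds for any number of matrices and any pattern of reuse. The condition covers all ranges $[-\lambda,\lambda]$ and $[0,\lambda]$.
2. The same holds for nonsymmetric doubly stochastic matrices with a singular value bound (Theorem 1(ii)). Nonsymmetric matrices are left to future work in [1].
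3. The condition $\lambda^+\ge(\lambda^-)^2$ is sharp. When it fails, no convex constraints on the average Gram matrix that are valid for all $N$ are exact (Theorem 1(iii)).
4. Our construction needs $e^{O(r^2)}$ agents for data of rank $r$, and the order of the exponent is optimal (Theorem 2). For one matrix and $\lambda^-\ge-\lambda^+$, it is enough that $N\ge4\pi r^2/(1-\lambda^+)$ (Proposition 1).

### B. Related work

Bousselmi, Hendrickx and Glineur [4] found exact interpolation conditions for symmetric operators with bounded spectrum. The question for averaging matrices is listed as open in [6]. The closest work to ours is [5], which proves three things:

- For fixed $N$, the full Gram matrices of consensus steps form a nonconvex set.
- The constraints of [1] are exact for a larger class of operators on $\mathbb R^{Nd}$, which need not be of the form $W\otimes I_d$ and have no sign restriction.
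- For equivalent agents, the spectral bound is independent of $N$ in the usual settings.

None of these says that a network attains the bound. For particular algorithms, nearly worst trajectories are found numerically in [7], and exact rates of two gradient tracking methods are given in [8].

Our construction is modelled on Gaussian second quantization [9, Ch. 4], which extends a contraction $M$ to a Markov operator acting on higher-order polynomials by tensor powers of $M$. We need a version with finitely many states, each an exact isometry. We build it on the orthogonal group and discretize it with the averaging sets of Seymour and Zaslavsky [10], in the quantitative form due to Kane [11]. Our negative result rests on an eigenvalue count of Buhai, Hua, Steurer and Vári-Kakas [12], as sharpened by Ding, Hu, Liu and Zhou [13].

## II. PEP approach with equivalent agents

Let $J=\mathbf 1\mathbf 1^T/N$, and let $\|\cdot\|$ denote the Euclidean or operator norm. Fix $-1<\lambda^-<\lambda^+<1$ and $0<\sigma<1$. We consider two classes of **nonnegative** doubly stochastic matrices:

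- $\mathcal W_+(\lambda^-,\lambda^+)$ contains the symmetric ones whose eigenvalues on $\mathbf 1^\perp$ lie in $[\lambda^-,\lambda^+]$.
- $\mathcal D_+(\sigma)$ contains those with $\|W-J\|\le\sigma$.

The columns of $P_i\in\mathbb R^{d\times p}$ are the vectors held by agent $i$, such as iterates, gradients and a copy of $x^*$. The vector $F_i$ lists its function values. The method uses matrices $W^1,\dots,W^T$, with $W^t$ used in $K_t$ steps, and we put $K=\sum_tK_t$. The consensus steps are
$$P_iS'_t=\sum_{j=1}^N w^t_{ij}P_jS_t\qquad\text{for all } i,t,\tag{1}$$
where the given matrices $S_t,S'_t\in\mathbb R^{p\times K_t}$ form the inputs and the outputs. We call $(S_t,S_t')_{t\le T}$ the *pattern*. A fixed network has $T=1$.

Let $\bar P=\frac1N\sum_iP_i$. The *local Gram matrix* of agent $i$ is
$$G_i=[\,\bar P\ \ \ P_i-\bar P\,]^T[\,\bar P\ \ \ P_i-\bar P\,].$$
Its average over the agents is $\bar G=\operatorname{diag}(A,B)$, where
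$$A=\bar P^T\bar P,\qquad B=\frac1N\sum_i(P_i-\bar P)^T(P_i-\bar P).$$

**Definition 1 (PEP with equivalent agents).** Let $\mathcal C$ be a convex set, $\mathcal I$ any set and $\mathcal P$ any function, all independent of $N$. Put $\bar F=\frac1N\sum_iF_i$. The *true worst case* $v_N$ is the supremum of $\mathcal P(\bar G,\bar F)$ over all $d$, $P_i$, $F_i$ and all $W^t$ in the chosen class, subject to (1), to $(G_i,F_i)\in\mathcal C$ for all $i$, and to $(\bar G,\bar F)\in\mathcal I$.

The set $\mathcal C$ encodes the local updates, the local initial conditions and the exact interpolation conditions of the function class [3]. The set $\mathcal I$ encodes the optimality of $x^*$ and any averaged initial conditions.

In this notation, [1, Theorem 1] shows that (1) with $W^t\in\mathcal W_+(\lambda^-,\lambda^+)$ implies, for every $t$,
$$A(S_t-S'_t)=0,\tag{2}$$
$$S_t^TBS'_t\ \text{ is symmetric},\qquad (S'_t-\lambda^-S_t)^TB\,(S'_t-\lambda^+S_t)\preceq0.\tag{3}$$
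The other conclusions of that theorem follow from (2), (3) and Lemma 1 below. For $\mathcal D_+(\sigma)$, a step preserves the average and contracts the centered part by $\sigma$. So (2) holds, and (3) is replaced by
$$S_t'^TBS'_t\preceq\sigma^2S_t^TBS_t.\tag{4}$$

**Lemma 1 ([4, Theorem 3.3]).** *Let $X,Y\in\mathbb R^{r\times k}$. There is a symmetric $M$ with $\lambda^-I\preceq M\preceq\lambda^+I$ and $Y=MX$ if and only if $X^TY$ is symmetric and $(Y-\lambda^-X)^T(Y-\lambda^+X)\preceq0$.*

**Definition 2 (Admissible pair, realization).** A pair $A,B\succeq0$ is *admissible* if it satisfies (2) and (3), or (2) and (4) in the directed case. Its *rank* is the rank of $B^{1/2}[S_1\ S_1'\ \cdots\ S_T\ S_T']$, which is at most $2K$. A *realization with $N$ agents* consists of $P_1,\dots,P_N$ and of matrices $W^t$ in the class such that (1) holds and $G_i=\operatorname{diag}(A,B)$ for every $i$.

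The *spectral worst case* is
$$v_{\rm sp}=\sup\{\mathcal P(G,F):\ G=\operatorname{diag}(A,B),\ (A,B)\text{ admissible},\ (G,F)\in\mathcal C\cap\mathcal I\}.$$
Averaging over the agents and using the convexity of $\mathcal C$ gives $v_N\le v_{\rm sp}$.

For the symmetric class, $v_{\rm sp}$ is the value of the spectral formulation of [1] for every $N\ge2$, a reduction due to [5]. One inequality again follows by averaging. For the other, stack $A^{1/2}$ above $\omega_i\otimes B^{1/2}$ to form $P_i$, where $\omega_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)^T$.

## III. Representing nonnegative consensus steps in PEP

Lemma 1 turns an admissible pair into operators $M_1,\dots,M_T$, which need not commute. We must turn all of them into nonnegative matrices on one set of agents, without creating eigenvalues outside the allowed range.

### A. Averaging matrix for a given operator

*Notations.* Let $n=2m+1$, and give $SO(n)$ its Haar probability measure. We use the following standard facts [14].

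The irreducible representations of $SO(n)$ are real and are indexed by partitions $\mu$ with at most $m$ parts. Write $d_\mu$ for the dimension, $\chi_\mu$ for the character, and $\mathcal V_\mu$ for the span of the matrix coefficients. The space $\mathcal V_\mu$ has dimension $d_\mu^2$ and is invariant under left and right translations. It consists of polynomials of degree at most $|\mu|$ in the matrix entries. These spaces are mutually orthogonal, and the projection onto $\mathcal V_\mu$ has integral kernel $d_\mu\chi_\mu(h^{-1}g)$. The constants form $\mathcal V_\emptyset$, and the linear functions form $\mathcal V_{(1)}$.

**Lemma 2 (A positive polynomial).** *For each $\lambda\in(0,1)$ there are $n_0$ and $C_0$ with the following property. For every odd $n\ge n_0$ there is a strictly positive function*
$$q=\sum_{|\mu|\le L}\theta_\mu d_\mu\chi_\mu$$
*on $SO(n)$ with $L\le C_0n^2$, $\theta_\emptyset=1$, $\theta_{(1)}=\lambda$, and $|\theta_\mu|\le\lambda^2$ whenever $|\mu|\ge2$.*

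The proof is in the Appendix.

We also use the following case of [11, Theorem 10]. Let $\mathcal U$ be a left-invariant space of continuous real functions on $SO(n)$ that contains the constants and has finite dimension at least 3. For every $N\ge(\dim\mathcal U)^2$ there are points $g_1,\dots,g_N$, not necessarily distinct, with
$$\frac1N\sum_i\phi(g_i)=\int\phi\qquad\text{for all }\phi\in\mathcal U.\tag{5}$$

**Lemma 3 (Simultaneous nonnegative extension).** *For each $\lambda\in(0,1)$ there is $C$ such that the following holds for all $r\ge1$ and $N\ge e^{Cr^2}$. There are $n$ and $U_1,\dots,U_N\in\mathbb R^{n\times r}$ with*
$$U_i^TU_i=I_r,\qquad\sum_iU_i=0,\tag{6}$$
*such that every $M\in\mathbb R^{r\times r}$ with $\|M\|\le\lambda$ admits a doubly stochastic matrix $W$ with positive entries satisfying:*

*(a) $\sum_jw_{ij}U_j=U_iM$ for all $i$;*

*(b) the restriction of $W$ to $\mathbf 1^\perp$ is orthogonally similar to $(I_n\otimes M)\oplus R$, where $\|R\|\le\lambda^2$;*

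*(c) $W$ is symmetric if $M$ is.*

*Proof.* **The agents.** Let $n$ be the least odd integer with $n\ge\max(n_0,r+2)$, and take $q$ and $L$ from Lemma 2. Let $\mathcal U$ be the space of polynomials of degree at most $2L$ on $SO(n)$. Its dimension is at most $\binom{n^2+2L}{2L}\le2^{n^2+2L}$. Hence, for a suitable $C=C(\lambda)$, points satisfying (5) exist for every $N\ge e^{Cr^2}$. Let $U_i$ consist of the first $r$ columns of $g_i$. Linear functions have integral zero, so (6) holds. These choices do not depend on $M$.

**A random rotation.** Write $M/\lambda=O_1\operatorname{diag}(c_1,\dots,c_r)O_2^T$ with $O_1,O_2$ orthogonal and $|c_l|\le1$. Take $O_1=O_2$ if $M$ is symmetric. Let $\varepsilon_l$ be independent random signs with means $c_l$, and set
$$D=O_1\operatorname{diag}(\varepsilon)O_2^T\oplus\operatorname{diag}(\varepsilon').$$
Here, given $\varepsilon$, the vector $\varepsilon'\in\{\pm1\}^{n-r}$ is uniform among those that make $\det D=1$. Each $\varepsilon'_l$ has mean zero because $n-r\ge2$. Thus $\lambda\,\mathbb ED=\tilde M:=M\oplus0$. If $M$ is symmetric, then $D^{-1}=D$.

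**An operator on the group.** Put $\kappa(g,h)=\mathbb E\,q(h^{-1}gD)>0$. On $\mathcal V=\bigoplus_{|\mu|\le L}\mathcal V_\mu$, define $(\mathcal K\phi)(g)=\int\kappa(g,h)\phi(h)\,dh$. Then
$$(\mathcal K\phi)(g)=\theta_\mu\,\mathbb E\,\phi(gD)\qquad\text{for }\phi\in\mathcal V_\mu.$$
So $\mathcal K$ preserves each $\mathcal V_\mu$ and fixes the constants. Translations are isometries, so $\mathcal K$ has norm at most $\lambda^2$ on $\mathcal V_\mu$ when $|\mu|\ge2$.

Applied entrywise to the function $g\mapsto g$, the operator $\mathcal K$ gives $g\mapsto g\tilde M$. It therefore sends $\operatorname{tr}(Z^Tg)$ to $\operatorname{tr}((Z\tilde M^T)^Tg)$. The entries of $g$ are orthogonal and have equal norms, so on $\mathcal V_{(1)}$ the operator is orthogonally similar to $I_n\otimes\tilde M$.

If $D^{-1}=D$, then $q(h^{-1}gD)=q(Dg^{-1}h)=q(g^{-1}hD)$, because $q$ is invariant under inversion and conjugation. In that case $\kappa$ is symmetric.

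**The matrix.** Set $w_{ij}=\kappa(g_i,g_j)/N>0$. Then (c) holds. Let $(\phi_l)$ be an orthonormal basis of $\mathcal V$, and let $\Phi_{il}=\phi_l(g_i)/\sqrt N$. By (5), $\Phi^T\Phi=I$. Since $\kappa(g,\cdot)\in\mathcal V$, we have $\kappa(g,h)=\sum_l(\mathcal K\phi_l)(g)\,\phi_l(h)$. Identifying $\mathcal K$ with its matrix in this basis gives
$$W=\Phi\mathcal K\Phi^T.$$
Thus $W$ acts as $\mathcal K$ on samples of functions in $\mathcal V$, and it vanishes on their orthogonal complement. The block structure of $\mathcal K$ gives $W\mathbf 1=W^T\mathbf 1=\mathbf 1$ and (b). Sampling the entries of $g$ gives $\sum_jw_{ij}g_j=g_i\tilde M$, whose first $r$ columns are (a). ∎

The next lemma explains why the square in (b) cannot be avoided. It is a special case of [13, Eq. (3.9)], and its proof uses the construction of [12]. We include the proof for completeness.

**Lemma 4 ([12], [13]).** *Let $\ell>0$ and $\ell^2>\lambda^+$. A matrix $W\in\mathcal W_+(\lambda^-,\lambda^+)$ has at most $(1-\lambda^+)/(\ell^2-\lambda^+)$ eigenvalues that are at most $-\ell$.*

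*Proof.* Let the columns of $Z\in\mathbb R^{N\times k}$, $k\ge1$, be orthonormal eigenvectors for such eigenvalues. Write the rows as $z_i=\|z_i\|u_i$ with $u_i$ a unit vector, and put $E_i=z_iu_i^T$. Since $w_{ij}\ge0$, the Cauchy–Schwarz inequality gives
$$\ell^2k^2\le\Big(\sum_{i,j}w_{ij}\langle z_i,z_j\rangle\Big)^2\le\Big(\sum_{i,j}w_{ij}\|z_i\|\|z_j\|\Big)\Big(\sum_{i,j}w_{ij}\langle E_i,E_j\rangle_F\Big).$$
The first factor is at most $\sum_i\|z_i\|^2=k$. For the second, we have $\sum_i\|E_i\|_F^2=k$. Also $\sum_iE_i=Z^T[u_1\cdots u_N]^T$ has Frobenius norm at most $\sqrt N$. Since $W\preceq\lambda^+I+(1-\lambda^+)J$, the second factor is at most $\lambda^+k+1-\lambda^+$. Hence $(\ell^2-\lambda^+)k\le1-\lambda^+$. ∎

### B. Nonnegative averaging matrices as variables

**Theorem 1 (Exactness of the consensus constraints).**

*(i) Suppose $\lambda^+\ge(\lambda^-)^2$. There is $C=C(\lambda^-,\lambda^+)$ such that, for every pattern and every $r\ge1$, each admissible pair of rank at most $r$ has a realization in $\mathcal W_+(\lambda^-,\lambda^+)$ for every $N\ge e^{Cr^2}$. Consequently, every PEP with equivalent agents and $K\ge1$ consensus steps satisfies*
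$$v_N=v_{\rm sp}\qquad\text{for all }N\ge e^{4CK^2}.$$

*(ii) The same conclusions hold for $\mathcal D_+(\sigma)$, for every $\sigma\in(0,1)$, with $C=C(\sigma)$.*

*(iii) Suppose $\lambda^+<(\lambda^-)^2$. There is a PEP with equivalent agents, one matrix, and linear objective and constraints, for which $\sup_Nv_N<v_{\rm sp}$. A gap remains if (2) and (3) are replaced by any convex set containing the pairs $(A,B)$ of all solutions of (1) in $\mathcal W_+(\lambda^-,\lambda^+)$, for all $N$.*

*Proof.* (i) Write $A=V_0^TV_0$ and $B=V^TV$. After adding zero rows to $V$ and rotating, we may assume that the columns of all $VS_t$ and $VS_t'$ are supported on the first $r$ coordinates. Split $V$ accordingly into $V_1\in\mathbb R^{r\times p}$ and $V_2$. Using also (2), we have
$$V_0S_t=V_0S'_t,\qquad V_2S_t=V_2S'_t=0.$$
By (3) and Lemma 1, there are symmetric matrices $M_t$ with spectrum in $[\lambda^-,\lambda^+]$ and $V_1S'_t=M_tV_1S_t$.

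We claim that there are $U_i$ satisfying (6) and $W^t\in\mathcal W_+(\lambda^-,\lambda^+)$ with
$$\sum_jw^t_{ij}U_j=U_iM_t\qquad\text{for all }i,t.\tag{7}$$

If $\lambda^-<-\lambda^+$, apply Lemma 3 to each $M_t$ with $\lambda=|\lambda^-|$. Every eigenvalue of $W^t$ on $\mathbf 1^\perp$ is an eigenvalue of $M_t$ or lies in $[-\lambda^2,\lambda^2]$. This interval is contained in $[\lambda^-,\lambda^+]$ because $\lambda^+\ge(\lambda^-)^2$.

If $\lambda^-\ge-\lambda^+$, put
$$\alpha=\frac{\lambda^-+\lambda^+}2\in[0,1),\qquad\lambda=\frac{\lambda^+-\alpha}{1-\alpha}\in(0,1).\tag{8}$$
The map $z\mapsto\alpha+(1-\alpha)z$ sends $[-\lambda,\lambda]$ onto $[\lambda^-,\lambda^+]$. Apply Lemma 3 to $(M_t-\alpha I)/(1-\alpha)$ to obtain $\hat W^t$. Then $W^t=\alpha I+(1-\alpha)\hat W^t$ is nonnegative, lies in the class and satisfies (7). This proves the claim.

With the unit vectors $\omega_i$ of Section II, define
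$$P_i=\begin{bmatrix}V_0\\U_iV_1\\\omega_i\otimes V_2\end{bmatrix}.\tag{9}$$
The last two blocks average to zero. The columns of $\bar P$ are therefore orthogonal to those of $P_i-\bar P$, and (6) gives $G_i=\operatorname{diag}(A,B)$. Moreover,
$$\sum_jw^t_{ij}P_jS_t=\begin{bmatrix}V_0S_t\\U_iM_tV_1S_t\\0\end{bmatrix}=P_iS'_t.$$
So (9) is a realization.

Now take any $(G,F)$ feasible for $v_{\rm sp}$. Realize $G$ with $r=2K$ and set $F_i=F$ for all $i$. This point is feasible in Definition 1 and has the same objective value. Hence $v_N\ge v_{\rm sp}$.

(ii) Let $X=V_1S_t$ and $Y=V_1S_t'$. Condition (4) says that $\|Yz\|\le\sigma\|Xz\|$ for all $z$. Thus $M_t=YX^\dagger$ satisfies $M_tX=Y$ and $\|M_t\|\le\sigma$. Lemma 3 with $\lambda=\sigma$ gives (7) with $\|W^t-J\|\le\sigma$. The rest of the proof is unchanged.

(iii) The hypothesis and $\lambda^-<\lambda^+$ force $\lambda^-<0$. Choose $\ell\in(0,|\lambda^-|)$ so close to $|\lambda^-|$ that $\ell^2>\lambda^+$ and $-\ell<\lambda^+$. Take an integer $K>(1-\lambda^+)/(\ell^2-\lambda^+)$. Choose $K$ disjoint open subintervals of $(\lambda^-,-\ell)$ with centers $\nu_k$ and a common radius $\delta>0$. Consider $K$ steps $y_i^k=\sum_jw_{ij}x_j^k$ and the problem
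$$\text{maximize }\ -\frac1N\sum_{i,k}\|y_i^k-\nu_kx_i^k\|^2\qquad\text{subject to }\ \frac1N\sum_i\|x_i^k\|^2=1\ \text{ for all }k.$$
The objective and the constraints are linear in $(A,B)$.

By Lemma 4, for any $W$ in the class, one of the intervals contains no eigenvalue of $W$. For that $k$, we have $\|(W-\nu_kI)z\|\ge\delta\|z\|$ for all $z$. Hence $v_N\le-\delta^2$ for every $N$.

For each $k$, now take $N=2$, $d=1$ and $W=J+\nu_k(I-J)$. Its entries are $(1\pm\nu_k)/2$, so it lies in $\mathcal W_+(\lambda^-,\lambda^+)$. Take $x_1^k=-x_2^k=\sqrt K$, and let all other inputs be zero. The average of these $K$ pairs $(A,B)$ satisfies the normalization and has objective value $0$. It lies in every convex set of the stated kind, including the set of admissible pairs. ∎

### C. Number of agents needed

For a single matrix, a perturbed cycle can replace Lemma 3.

**Proposition 1 (Fixed matrix).** *Suppose $T=1$ and $\lambda^-\ge-\lambda^+$, and let $r\ge1$. Every admissible pair of rank at most $r$ has a realization in $\mathcal W_+(\lambda^-,\lambda^+)$ for every $N\ge4\pi r^2/(1-\lambda^+)$.*

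*Proof.* It suffices to obtain (6) and (7). The shift (8) has $1-\lambda\ge1-\lambda^+$, so we may assume that the range is $[-\lambda,\lambda]$. After an orthogonal change of basis, $M=\operatorname{diag}(\lambda\cos\varphi_l)$ with $\varphi_l\in[0,\pi]$.

Since $N\ge2r+1$, every point of $[0,N/2]$ is within distance $r$ of at least $r$ integers in $[1,N/2)$. We can therefore choose distinct integers $k_1,\dots,k_r\in[1,N/2)$ such that $\psi_l=2\pi k_l/N$ satisfies $|\psi_l-\varphi_l|\le2\pi r/N$.

Let $W_{\rm cyc}$ be the simple random walk on the $N$-cycle. Its eigenprojection $\Pi_l$ for the eigenvalue $\cos\psi_l$ has entries $\frac2N\cos((i-j)\psi_l)$. Put
$$W=\lambda W_{\rm cyc}+(1-\lambda)J+\lambda\sum_{l=1}^r(\cos\varphi_l-\cos\psi_l)\Pi_l.$$
Every entry is at least $(1-\lambda)/N-4\pi r^2/N^2\ge0$. The matrix is symmetric, fixes $\mathbf 1$, and has its other eigenvalues in $[-\lambda,\lambda]$. Let the $l$-th column of $U_i$ be $e_l\otimes(\cos i\psi_l,\sin i\psi_l)^T$. Then (6) and (7) hold. ∎

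With several matrices, no polynomial bound is possible.

**Theorem 2 (Lower bounds).** *For each class $\mathcal W_+(\lambda^-,\lambda^+)$ or $\mathcal D_+(\sigma)$, there is $c>0$ such that:*

*(i) for all large $r$, some pattern has an admissible pair of rank at most $r$ with no realization for $N<e^{cr^2}$;*

*(ii) for all large $K$, some pattern with at most $K$ steps has an admissible pair with no realization for $N<K^{c\log K}$.*

*Proof.* Write the range as $[\alpha-2\gamma,\alpha+2\gamma]$. In the directed case take $\alpha=0$ and $2\gamma=\sigma$. Let $Q_1,\dots,Q_T$ be symmetric orthogonal $r\times r$ matrices. The pair $A=0$, $B=I_r$ is admissible for the pattern $S_t=I_r$, $S_t'=\alpha I_r+2\gamma Q_t$, which has $Tr$ steps. Any realization satisfies
$$P_i^TP_i=I_r,\qquad\sum_j(w_{ij}^t-\alpha\delta_{ij})P_j=2\gamma P_iQ_t.$$
By nonnegativity, each row of $W^t-\alpha I$ has $\ell_1$ norm at most $2$.

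Let $Q$ be a product of $k$ of the $Q_t$. By induction, $(2\gamma)^kP_1Q$ is a combination of the $P_j$ whose coefficients have $\ell_1$ norm at most $2^k$. Use the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)/r$, for which $P_j$ and $P_1Q$ are unit vectors. Then some $j$ satisfies $|\langle P_j,P_1Q\rangle|\ge\gamma^k$.

Suppose that $\Lambda$ such products have pairwise inner products at most $\gamma^{2k}/2$ in absolute value. If the same $j$ serves $l$ of them, then $l\gamma^{2k}$ is at most the largest eigenvalue of their Gram matrix. That eigenvalue is at most $1+l\gamma^{2k}/2$, so $l\le2\gamma^{-2k}$. Therefore
$$N\ge\Lambda\gamma^{2k}/2.\tag{10}$$

(i) We may assume that $r=2m$ is even. Take
$$Q_t=\begin{bmatrix}0&O_t\\O_t^T&0\end{bmatrix}$$
with independent Haar matrices $O_t\in SO(m)$. Concentration of measure [15, Ch. 5] gives $\Pr(|\operatorname{tr}O|>\epsilon m)\le2e^{-c_0\epsilon^2m^2}$ for Haar $O$ and $m\ge3$, with an absolute constant $c_0>0$. Put $\epsilon=\gamma^2/2$ and $T=\lfloor e^{c_0\epsilon^2m^2/3}\rfloor$. By a union bound, some choice has $|\langle Q_t,Q_{t'}\rangle|\le\epsilon$ for all $t\ne t'$. Apply (10) with $k=1$ and $\Lambda=T$.

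(ii) Take $T=\lfloor K^{1/3}\rfloor$ and $r=T^2$. Let the $Q_t$ be diagonal with independent uniform signs. By Hoeffding's inequality, the product over a given nonempty subset has normalized trace larger than $2/\sqrt T$ in absolute value with probability at most $2e^{-2T}$. There are fewer than $2^T$ such subsets, so some choice avoids all these events.

Let $k$ be the largest integer with $\gamma^{2k}\ge4/\sqrt T$, so that $k=\Theta(\log T)$. Applying (10) to the products over all $k$-element subsets gives $N\ge2\binom Tk/\sqrt T=e^{\Omega(\log^2K)}$. ∎

Taking $\mathcal C$ to be a single point shows that these lower bounds also apply to the equality $v_N=v_{\rm sp}$.

## IV. Application to three decentralized methods

The settings studied in [1] all fit Definition 1. A common point such as $x^*$ is a column of $P_i$ whose centered part is zero. An averaged iterate is a combination of the columns of $\bar P$. Both requirements are linear in $G_i$, as are the local updates. The interpolation conditions are linear in $(G_i,F_i)$ and exact, so a realization comes with actual local functions. Below, $k$ is the number of iterations and the range is $[-\lambda,\lambda]$ with $0<\lambda<1$.

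### A. Distributed (sub)gradient descent

This method uses one matrix and $K=k$ steps, so the rank is at most $2k$. By Proposition 1, the spectral bound is the exact worst case over symmetric nonnegative doubly stochastic matrices whenever
$$N\ge\frac{16\pi k^2}{1-\lambda}.$$
This holds for all step sizes. The shortfall observed in [1] with few agents therefore disappears on large networks.

### B. DIGing

Here the matrix may change at each iteration and is used twice, so $T=k$ and $K=2k$. By Theorem 1(i), the spectral bound of [1] is the exact worst case over time-varying symmetric doubly stochastic matrices for all large $N$. After replacing (3) by (4), Theorem 1(ii) gives the exact worst case over time-varying matrices in $\mathcal D_+(\sigma)$. In both cases, no analysis valid for all $N$ can improve the bound by using nonnegativity.

### C. Accelerated distributed Nesterov gradient descent

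This method uses one matrix and $K=3k$ steps. Proposition 1 gives exactness for $N\ge144\pi k^2/(1-\lambda)$. In particular, the large spectral errors reported in [1] for some parameter choices cannot be attributed to negative weights.

## V. Conclusion

For problems with equivalent agents, the consensus constraints of [1] are exact for nonnegative doubly stochastic matrices on large networks if and only if $\lambda^+\ge(\lambda^-)^2$. Their directed analogue is always exact. The number of agents needed to realize all data of rank $r$ is $e^{\Theta(r^2)}$.

In terms of the number $K$ of steps, our bounds $K^{\Omega(\log K)}$ and $e^{O(K^2)}$ do not match. Our results also do not cover criteria that single out one agent, nor do they give the exact worst case for a prescribed small $N$.

## Appendix: Proof of Lemma 2

The heat kernel alone does not suffice, because its coefficient at $(1,1)$ exceeds the square of its coefficient at $(1)$. We correct this by averaging over a suitable conjugacy class, and then truncate. All constants depend only on $\lambda$, and $n=2m+1$ is large.

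**Standard facts.** With $a_k=\operatorname{tr}g^k$, the decomposition of the first three tensor powers of $\mathbb R^n$ [14] gives
$$\chi_{(1)}=a_1,\qquad\chi_{(1,1)}=\tfrac12(a_1^2-a_2),\qquad\chi_{(2)}=\tfrac12(a_1^2+a_2)-1,$$
$$\chi_{(1,1,1)}=\tfrac16(a_1^3-3a_1a_2+2a_3),\qquad\chi_{(2,1)}=\tfrac13(a_1^3-a_3)-a_1,$$
$$\chi_{(3)}=\tfrac16(a_1^3+3a_1a_2+2a_3)-a_1.$$
Setting $a_k=n$ gives $d_\mu$.

Give $SO(n)$ the bi-invariant metric $\frac12\operatorname{tr}X^TY$. Its Ricci curvature is nonnegative and its squared diameter is at most $m\pi^2$. Its heat kernel is the positive function
$$H_s=\sum_\mu e^{-sc(\mu)}d_\mu\chi_\mu,\qquad c(\mu)=\sum_{i=1}^m\mu_i(\mu_i+n-2i).$$
We have $c(\mu)\ge\sum_i\mu_i(n+1-2i)$, and these weights are positive and decreasing in $i$. This gives two bounds:
$$c(\mu)\ge4(n-4)\ \text{ if }|\mu|\ge4,\qquad c(\mu)\ge m|\mu|\ \text{ for all }\mu.\tag{11}$$
For the first, the first four boxes of $\mu$ lie in rows of index at most $1,2,3,4$ respectively. The second is Chebyshev's sum inequality.

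**Step 1: Parameters.** Choose $\beta>0$ and $\tau=\lambda e^\beta$ so that
$$e^{-2\beta}<\lambda,\qquad\tau^2(1+2\beta)<1.\tag{12}$$
At $\beta=\frac12\log(1/\lambda)$, the left side of the second inequality equals $e^{-2\beta}(1+2\beta)<1$. So a slightly larger $\beta$ satisfies both. Put $s=\beta/(n-1)$ and $u=2s$.

**Step 2: A conjugacy class.** For large $n$ there is $g_0\in SO(n)$ with
$$a_1=\tau n,\qquad a_2=\tau^2n\big(n-(n-1)e^{-u}\big).\tag{13}$$
Indeed, the required value of $a_2/n$ lies in $[\tau^2,\tau^2(1+2\beta)]$. A rotation whose $m$ angles have cosines $z_j$ has
$$a_1=1+2\sum_jz_j,\qquad a_2=1+2\sum_j(2z_j^2-1).$$
Consider the polytope $\{z\in[-1,1]^m:a_1=\tau n\}$. At its point with equal coordinates, $a_2/n\to2\tau^2-1<\tau^2$ as $n\to\infty$. At a vertex, at most one coordinate differs from $\pm1$, so $a_2\ge n-4$. By (12) and the intermediate value theorem, (13) has a solution.

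**Step 3: The coefficients.** Define $\theta_\mu=e^{-sc(\mu)}\chi_\mu(g_0)/d_\mu$. Then $\theta_\emptyset=1$ and $\theta_{(1)}=e^{-\beta}\tau=\lambda$.

For $\mu=(1,1)$, we have $c(\mu)=2(n-2)$, and (13) gives
$$\theta_{(1,1)}=e^{-2\beta+u}\,\frac{a_1^2-a_2}{n(n-1)}=\lambda^2.$$

For $\mu=(2)$, we have $c(\mu)=2n$ and
$$\theta_{(2)}=e^{-2\beta-u}\,\frac{a_1^2+a_2-2}{n^2+n-2},$$
which is positive for large $n$. Using $\tau<1$ and $e^{-u}\ge1-u$, we obtain
$$a_1^2+a_2-2\le\tau^2\big(n^2+n-2+n(n-1)u\big)\le\tau^2(n^2+n-2)\,e^u.$$
Hence $0\le\theta_{(2)}\le\lambda^2$.

For the three partitions with $|\mu|=3$, we have $c(\mu)=3n+O(1)$. Since $|a_2|,|a_3|\le n$, the character formulas give $\theta_\mu\to e^{-3\beta}\tau^3=\lambda^3<\lambda^2$.

For $|\mu|\ge4$, the bound $|\chi_\mu|\le d_\mu$ and (11) give $|\theta_\mu|\le e^{-4\beta(n-4)/(n-1)}$. This bound does not depend on $\mu$, and it tends to $e^{-4\beta}<\lambda^2$.

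Thus, for all large $n$, $|\theta_\mu|\le\lambda^2$ whenever $|\mu|\ge2$.

**Step 4: Positivity.** The identity $\int\chi_\mu(ghg_0h^{-1})\,dh=\chi_\mu(g)\chi_\mu(g_0)/d_\mu$ shows that
$$q_\infty(g):=\sum_\mu\theta_\mu d_\mu\chi_\mu(g)=\int H_s(ghg_0h^{-1})\,dh\ge\min H_s.$$
The Li–Yau inequality [16] states that a positive solution $H$ of the heat equation on a closed manifold of dimension $b$ with nonnegative Ricci curvature satisfies, for $0<s_1<s_2$,
$$H_{s_1}(x)\le H_{s_2}(y)\,(s_2/s_1)^{b/2}\exp\frac{\operatorname{dist}(x,y)^2}{4(s_2-s_1)}.$$
Take $s_1=s/2$, $s_2=s$ and $x=I$. Since $H_{s/2}(I)\ge1$,
$$q_\infty\ge2^{-n(n-1)/4}\exp\Big(-\frac{\pi^2(n-1)^2}{4\beta}\Big)\ge e^{-C_1n^2}.$$

**Step 5: Truncation.** Counting polynomials of degree at most $k$ in $n^2$ variables gives $\sum_{|\mu|=k}d_\mu^2\le\binom{n^2+k}k$. By (11), $|\theta_\mu|\le e^{-\beta|\mu|/2}$. Therefore
$$\sum_{|\mu|>L}|\theta_\mu d_\mu\chi_\mu|\le\sum_{k>L}\binom{n^2+k}ke^{-\beta k/2}\le e^{-\beta L/4}\big(1-e^{-\beta/4}\big)^{-n^2-1}.$$
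For $L=C_0n^2$ with a large enough integer $C_0$, this is less than $e^{-C_1n^2}$. The truncation of $q_\infty$ at degree $L$ is then strictly positive and has the required coefficients. ∎
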